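# UNDOING HARMFUL DATA AUGMENTATION WITH LOGARITHMICALLY MANY CORRECT LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adding correctly labeled points can increase the test error of a minimum norm interpolant. The known remedy, X-regularization, replaces the estimator. We ask how many further correct labels it takes to remove the harm when the estimator cannot be changed. In noiseless linear regression with $d$ parameters, a single batch of labels may have to reveal the entire parameter vector. In contrast, $\lceil\log_2 d\rceil$ labels requested one at a time always suffice, and they make the ordinary minimum norm interpolant coincide with the X-regularized one. We determine the exact number of labels needed on every instance. When a small increase in error is tolerated, we find the exact minimax cost of a batch and prove an exponential advantage for sequential labels. Finally, $O(\log\log\kappa)$ labels on average eliminate the increase in expectation in any dimension, where $\kappa$ is the condition number of the test covariance.

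## 1 INTRODUCTION

Covariate-shifted data augmentation adds arbitrary inputs with correct labels to a training set. Anonymous (n.d.) and Raghunathan et al. (2020) showed that it can increase the test error of minimum norm interpolation, even in a well-specified linear model without noise. Their remedy changes the training objective so that it depends on the test covariance $\Sigma$. Now suppose that the objective is fixed and we control only the training set. Can harm caused by correct data be undone by a small amount of further correct data?

The known safety conditions are discouraging. Extra points are safe if they are eigenvectors of $\Sigma$, or if they fill the nullspace of the original data. A typical extra point mixes all the eigenvectors, and completing it to a safe set in one batch requires labeling the whole space.

In this paper, we show that requesting labels one at a time is exponentially cheaper. Theorem 1 attaches an integer $r<d$ to each augmented dataset. A batch needs exactly $r$ labels to restore safety, while a sequential procedure needs exactly $\lceil\log_2(r+1)\rceil$. Thirty labels therefore suffice for a linear model with a billion parameters, however many harmful points were added. These labels reveal little about the true parameter. Their role is to make eigenvalues of the test covariance on the remaining nullspace collide in pairs.

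We then remove the dependence on dimension. Suppose $k$ points were added and we accept a factor $1+\epsilon$ over the original error. For a fixed condition number, the worst-case cost is $\Theta(k/\sqrt\epsilon)$ labels if we cannot read the augmented labels, $\Theta(1/\sqrt\epsilon)$ if we can, and $\Theta(\log(1/\epsilon))$ if we can also proceed sequentially (Theorems 2 and 3). We compute the first two costs exactly. Stopping at a random time removes the factor $1+\epsilon$ in expectation (Theorem 4).

## 2 SETTING

**Noiseless linear regression.** An input $x\in\mathbb R^d$ has label $x^\top\theta^\star$. The test covariance $\Sigma$ is positive definite and known. We write $\langle u,v\rangle_\Sigma=u^\top\Sigma v$, so the predictive risk is $R(\theta)=\|\theta-\theta^\star\|_\Sigma^2$. Norms and orthogonality without a subscript are Euclidean. For a subspace $W$, let $\Pi_W$ be the orthogonal projection and let $\Sigma_W=\Pi_W\Sigma|_W$ be the compression of $\Sigma$ to $W$. For $T\subseteq W$, write $W\ominus T=W\cap T^\perp$.

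**Estimators.** The minimum norm interpolant of the standard data $(X_{\rm std},Y_{\rm std})$ is $\hat\theta_{\rm std}$. After adding $k\ge1$ points $(X_{\rm ext},Y_{\rm ext})$, it becomes $\hat\theta_{\rm aug}$. The X-regularized estimator $\hat\theta_{\text{X-aug}}$ is the interpolant of both datasets closest to $\hat\theta_{\rm std}$ in $\|\cdot\|_\Sigma$.

**Repair rules.** A *repair rule* chooses further inputs in $\mathbb R^d$ and receives their true labels. It does not know $\theta^\star$ and cannot delete data. The *repaired estimator* $\hat\theta_{\rm rep}$ is the ordinary minimum norm interpolant of all the data. We consider three kinds of rules.

- A *blind* rule chooses all its inputs at once, without reading $Y_{\rm ext}$.
- A *batch* rule chooses all its inputs at once, after reading $Y_{\rm ext}$.
- A *sequential* rule chooses each input after reading all earlier labels.

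Rules are deterministic except in Section 4.3. A rule is *safe* for an augmented dataset if $R(\hat\theta_{\rm rep})\le R(\hat\theta_{\rm std})$ for every $\theta^\star$ that fits that dataset.

**Reduction to the nullspace.** Every interpolant lies in $\hat\theta_{\rm std}+\operatorname{Ker}(X_{\rm std})$, and $\hat\theta_{\rm std}$ is orthogonal to this kernel. We may therefore subtract $\hat\theta_{\rm std}$, project all inputs onto the kernel, and compress $\Sigma$ to it. Neither the dimension nor the condition number increases. From now on, $X_{\rm std}$ is empty and $\hat\theta_{\rm std}=0$.

**The gap.** For any training set, let $W$ be its nullspace, $p$ its minimum norm interpolant, and $g$ its X-regularized interpolant. They satisfy $p\perp W$ and $g\perp_\Sigma W$. We call $\delta=g-p\in W$ the *gap*. It can be computed from the data, since

$$\Sigma_W\delta=-\Pi_W\Sigma p. \tag{1}$$

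The gap determines the largest harm compatible with the observed labels.

**Lemma 1.** *We have $R(g)=R(0)-\|g\|_\Sigma^2$. If $\delta\ne0$, then*

$$\max_{\theta^\star\in p+W}\frac{R(p)}{R(0)}=1+\frac{\|\delta\|_\Sigma^2}{\|g\|_\Sigma^2}=\frac{\|p\|_\Sigma^2}{\|g\|_\Sigma^2}. \tag{2}$$

*Consequently, a rule is safe if and only if every run ends with gap zero.*

The proof is in Appendix A.1.

## 3 EXACT REPAIR

### 3.1 A simple example in $\mathbb R^4$ where sequential labels help

Take

$$\Sigma=\begin{pmatrix}1&0&0&1\\0&2&0&2\\0&0&3&3\\1&2&3&7\end{pmatrix}$$

and augment with the input $e_4$, whose label is $1$. Then $p=e_4$ and $g=(-1,-1,-1,1)$. By (2), this augmentation can multiply the risk by $7$. The gap has a component along each eigenvector of $\Sigma_W=\operatorname{diag}(1,2,3)$. As Theorem 1 will show, a safe batch must label all three directions.

Instead, request the label of $e_1+e_3$, and call it $2s$. The new nullspace is spanned by $e_1-e_3$ and $e_2$, and the compression of $\Sigma$ to it is $2I$. The new gap is parallel to $(-s-1,\,2,\,s+1,\,0)$. Its direction depends on the label, but *every* direction in the new nullspace is an eigenvector.

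Now request the label of this gap. The only remaining direction is $(1,s+1,-1,0)$, which is orthogonal to the new interpolant in both inner products. The gap is therefore zero after two labels.

### 3.2 General characterization

Define the *grade* $r$ of a training set as the number of eigenspaces of $\Sigma_W$ in which $\delta$ has a nonzero component. Equivalently, $r$ is the dimension of the smallest $\Sigma_W$-invariant subspace containing $\delta$. We always have $r\le d-1$, because $\delta\ne0$ forces $p\ne0$.

**Theorem 1.** *Fix any $\Sigma$ and any augmented dataset, and let $r$ be its grade.*

*(a) The smallest number of labels used by a safe batch rule is $r$.*

*(b) The smallest worst-case number of labels used by a safe sequential rule is*

$$\lceil\log_2(r+1)\rceil\le\lceil\log_2 d\rceil .$$

*After any safe repair, $\hat\theta_{\rm rep}$ equals the X-regularized interpolant of the enlarged dataset, and*

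$$R(\hat\theta_{\rm rep})\le R(\hat\theta_{\text{X-aug}})\le R(\hat\theta_{\rm std}).$$

Appendix A contains the proof. The optimal sequential rule is explicit. Let $z_1,\dots,z_r$ be the normalized nonzero components of the current gap, with eigenvalues $\lambda_1<\dots<\lambda_r$. Request the label of

$$q=\sum_{i\text{ odd}}\sqrt{w_i}\,z_i,\qquad w_i=\frac{\prod_{j=1}^{\lceil r/2\rceil-1}(\lambda_{2j}-\lambda_i)}{\prod_{l\text{ odd},\ l\ne i}(\lambda_l-\lambda_i)}, \tag{3}$$

recompute the gap, and repeat. Each step replaces the odd-numbered eigenvalues by second copies of even-numbered ones, which halves the grade. The lower bound shows that no input does better, except for finitely many values of its label.

The largest grade is typical. Suppose that $\Sigma$ has distinct eigenvalues, and that we augment with one point that has a nonzero label and a nonzero component along every eigenvector. By (1), $\operatorname{span}(p,z_1,\dots,z_r)$ is $\Sigma$-invariant. It contains the added point, so it is all of $\mathbb R^d$ and $r=d-1$. A safe batch must then determine $\theta^\star$ completely.

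The rule (3) works with any positive definite matrix $M$ in place of $\Sigma$. Thus $\lceil\log_2 d\rceil$ correct labels can make a Euclidean minimum norm learner return the minimum $M$-norm interpolant of its training set.

## 4 REPAIR WITHOUT DEPENDENCE ON THE DIMENSION

### 4.1 Tolerating a small increase in risk

For each kind of rule, define the minimax harm with $m$ labels by

$$H(m,k,\kappa)=\sup_{d,\,\Sigma,\,X_{\rm ext}}\ \inf_{\text{rules}}\ \sup_{\theta^\star\ne0}\frac{R(\hat\theta_{\rm rep})}{R(\hat\theta_{\rm std})}.$$

Here $X_{\rm ext}$ has $k$ rows, $\Sigma$ has condition number at most $\kappa$, and rules request at most $m$ labels. Let

$$K(\rho)=\frac{(1+\rho)^2}{4\rho}=\cosh^2\!\big(\tfrac12\ln\rho\big).$$

**Theorem 2.** *For all $m\ge0$, $k\ge1$ and $\kappa>1$,*

$$H_{\rm blind}=K\big(\kappa^{1/(1+\lfloor m/k\rfloor)}\big),\qquad H_{\rm batch}=K\big(\kappa^{1/(1+m)}\big),\qquad H_{\rm seq}\le K\big(\kappa^{1/2^m}\big).$$

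The proof is in Appendix B. To convert the theorem into label counts, put

$$j=\left\lceil\frac{\ln\kappa}{2\operatorname{arsinh}\sqrt\epsilon}\right\rceil .$$

Guaranteeing a factor $1+\epsilon$ has the following worst-case cost.

| Rule | Number of labels | For $\kappa=10^6$, $\epsilon=0.01$ |
|---|---|---|
| Blind | exactly $k(j-1)$ | $69k$ |
| Batch | exactly $j-1$ | $69$ |
| Sequential | at most $\lceil\log_2 j\rceil$ | at most $7$ |

In particular, a blind rule with fewer than $k$ labels does not improve the worst case at all.

### 4.2 Limits of sequential repair

Neither $\epsilon$ nor $\kappa$ can be removed from the sequential cost.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $m\ge0$, $k\ge1$ and $\kappa>1$, the following hold.*

*(a) $H_{\rm seq}\ge1+(1-1/\kappa)^2\,C^{-m-1}$.*

*(b) If $h>1$ and $\ln\kappa\ge2^{2^m+m+1}\ln(3h+3)$, then $H_{\rm seq}\ge h$.*

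We prove this in Appendix C. For fixed $\kappa$, part (a) and Theorem 2 show that the sequential cost is $\Theta(\log(1/\epsilon))$. For fixed $\epsilon$, our bounds do not match: the cost is at least of order $\log\log\log\kappa$ and at most of order $\log\log\kappa$.

### 4.3 Eliminating the increase in expectation

By Theorem 3(a), no number of labels depending only on $\kappa$ makes a deterministic rule exactly safe. Averaging over the rule's own coin flips changes this.

**Theorem 4.** *Suppose $\Sigma$ has condition number at most $\kappa$, where $\kappa\ge2$. There is a randomized sequential rule that requests at most $2\lceil\log_2\log_2\kappa\rceil+1$ labels in expectation and satisfies, for every $X_{\rm ext}$ and $\theta^\star$,*

$$\mathbb E\,R(\hat\theta_{\rm rep})\le\tfrac34R(\hat\theta_{\rm std})+\tfrac14R(\hat\theta_{\text{X-aug}})\le R(\hat\theta_{\rm std}).$$

The rule first repairs up to a factor $9/8$ and then flips a fair coin. On heads it stops. On tails it requests the label of $\Sigma\delta$ and repeats. Any harm left after one round forces a compensating gain in the next (Appendix D). For $\kappa\le2^{64}$, thirteen labels on average suffice in every dimension.

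## 5 RELATED WORK AND DISCUSSION

**Harm from correct data.** The model, the safety of eigenvector augmentations, and the inequality $R(\hat\theta_{\text{X-aug}})\le R(\hat\theta_{\rm std})$ come from Anonymous (n.d.); see also Raghunathan et al. (2020). Lemma 1 is an elementary consequence of their geometry. Song et al. (2024) analyze pooled minimum norm interpolants under distribution shift. Larsen et al. (2026) and Johny (2026) study learning when an adversary inserts correctly labeled examples. To our knowledge, the number of further correct labels needed to repair a fixed interpolant has not been studied.

**Steering a fixed learner.** In machine teaching of linear learners (Liu & Zhu, 2016), the teacher knows $\theta^\star$. Such a teacher could repair our learner with one point. Antidote data (Rastegarpanah et al., 2019) are synthetic data whose values the designer chooses. This too would make our problem easy, since the input $\delta$ with pseudo-label $\delta^\top g$ turns $p$ into $g$. That label is generally false, so it excludes $\theta^\star$ from all later interpolants. Our rules do not know $\theta^\star$ and use only true labels.

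**Adaptivity.** For worst-case recovery from linear measurements over a symmetric convex set, deterministic adaptivity improves the error by at most a factor of two (Gal & Micchelli, 1980). Theorem 1 escapes this principle because the estimator is fixed and the benchmark depends on $\theta^\star$. Krieg et al. (2024) recover a vector to arbitrary accuracy from logarithmically many adaptive measurements, but their measurements are nonlinear.

**Techniques.** The weights in (3) are the classical solution of the inverse interlacing problem (Fan & Pall, 1957). The step in Section 3.1 is the circular section of an ellipsoid. Splitting a vector into spectral bins is the idea behind the Weyl–von Neumann theorem (Kato, 1966). The potential in Appendix C.1 is modeled on Szegő's integral (Simon, 2011), and the stopping rule in Theorem 4 resembles random truncation (Rhee & Glynn, 2015).

**Limitations.** Like the original guarantee for X-regularization, our risk bounds assume noiseless labels and known $\Sigma$. The second assumption can be relaxed: running (3) with an estimate satisfying $\hat\Sigma\preceq\Sigma\preceq\rho\hat\Sigma$ gives harm at most $K(\rho)$, by Lemma 3 below. We also rely on the model's freedom to label arbitrary feature vectors. The results do not cover repair restricted to a pool of natural inputs.

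## REFERENCES

Anonymous. When covariate-shifted data augmentation increases test error and how to fix it. Manuscript under double-blind review, n.d.

K. Fan and G. Pall. Imbedding conditions for Hermitian and normal matrices. *Canadian Journal of Mathematics*, 1957.

S. Gal and C. A. Micchelli. Optimal sequential and non-sequential procedures for evaluating a functional. *Applicable Analysis*, 1980.

J. B. Garnett. *Bounded Analytic Functions*. Academic Press, 1981.

R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd edition. Cambridge University Press, 2013.

J. S. Johny. When does more correct data hurt? Insertion-stability and the limits of dimension-based theory. arXiv:2608.14020, 2026.

T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.

D. Krieg, E. Novak, and M. Ullrich. How many continuous measurements are needed to learn a vector? Preprint, 2024.

K. G. Larsen, C. Pabbaraju, and A. Shetty. Learning with monotone adversarial corruptions. Preprint, 2026.

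J. Liu and X. Zhu. The teaching dimension of linear learners. *Journal of Machine Learning Research*, 2016.

A. Raghunathan, S. M. Xie, F. Yang, J. C. Duchi, and P. Liang. Understanding and mitigating the tradeoff between robustness and accuracy. In *ICML*, 2020.

B. Rastegarpanah, K. P. Gummadi, and M. Crovella. Fighting fire with fire: Using antidote data to improve polarization and fairness of recommender systems. In *WSDM*, 2019.

C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

B. Simon. *Szegő's Theorem and Its Descendants*. Princeton University Press, 2011.

Y. Song, K. Gu, S. Bhattacharya, and P. Sur. Quantifying the effect of distribution shift on minimum norm interpolation. arXiv:2406.13944, 2024.

## A EXACT REPAIR

The following conventions apply in all appendices. Only the component of a new input in $W$ carries information. We therefore take each new input to be a unit vector $q\in W$, ignoring inputs with no such component. Every real label $c$ for $q$ is compatible with the earlier data. Primes denote quantities after new labels, so that $W'=W\ominus\operatorname{span}(q)$ and $p'=p+cq$. A deterministic rule behaves identically on all parameters that fit the labels it has seen. In lower bounds we may thus choose the labels first and $\theta^\star$ last.

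### A.1 Proof of Lemma 1

Write $\theta^\star=g+e$ with $e\in W$, and let $G=\|g\|_\Sigma^2$. Then

$$R(0)=G+\|e\|_\Sigma^2,\qquad R(g)=\|e\|_\Sigma^2,\qquad R(p)=\|e+\delta\|_\Sigma^2. \tag{4}$$

If $\delta\ne0$, then $0$ is not an interpolant, so $G>0$. By the triangle and Cauchy–Schwarz inequalities,

$$\|e+\delta\|_\Sigma^2\le\big(\|e\|_\Sigma^2+G\big)\big(1+\|\delta\|_\Sigma^2/G\big),$$

with equality at $e=G\delta/\|\delta\|_\Sigma^2$. Also $\|p\|_\Sigma^2=G+\|\delta\|_\Sigma^2$, since $g\perp_\Sigma\delta$. This proves (2).

A run ending with $\delta\ne0$ is therefore harmful for some $\theta^\star$ that produces that run. A run ending with $\delta=0$ has $R(p)=R(g)\le R(0)$. ∎

### A.2 Proof of Theorem 1(a)

Let the batch span $T\subseteq W$. Then $W'=W\ominus T$, and $p'$ ranges over $p+T$ as the labels vary. By Lemma 1 and (1), the batch is safe exactly when

$$\Pi_{W'}\Sigma(p+t)=0\quad\text{for all }t\in T.$$

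This says that $T$ is $\Sigma_W$-invariant and contains $\Pi_W\Sigma p=-\Sigma_W\delta$. Since $\Sigma_W$ is invertible, an invariant subspace contains $\Sigma_W\delta$ if and only if it contains $\delta$. The smallest such subspace has dimension $r$. ∎

### A.3 Proof of Theorem 1(b)

**Lemma 2.** *Let $Z\subseteq W$ be $\Sigma_W$-invariant and contain $\delta$. After labeling $q\in Z$, the new gap lies in $Z\ominus\operatorname{span}(q)$.*

*Proof.* The space $Y=W\ominus Z$ is orthogonal to $Z$ in both inner products. We have $p'\in p+Z=g+Z$, so $p'\perp_\Sigma Y$. Also $g'\perp_\Sigma Y$, because $Y\subseteq W'$. Hence $\delta'$ lies in the $\Sigma$-orthogonal complement of $Y$ in $W'$, which is $Z\ominus\operatorname{span}(q)$. ∎

**Upper bound.** Let $Z=\operatorname{span}(z_1,\dots,z_r)$ and $s=\lceil r/2\rceil$. In (3), the numerator and denominator of $w_i$ each have $(i-1)/2$ negative factors, so $w_i>0$. Partial fractions give

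$$\sum_{i\text{ odd}}\frac{w_i}{\lambda_i-t}=\frac{\prod_{j=1}^{s-1}(\lambda_{2j}-t)}{\prod_{i\text{ odd}}(\lambda_i-t)}. \tag{5}$$

Comparing both sides as $t\to\infty$ shows that $\sum_iw_i=1$, so $q$ is a unit vector. For $1\le j<s$, set

$$u_j=\sum_{i\text{ odd}}\frac{\sqrt{w_i}}{\lambda_i-\lambda_{2j}}\,z_i .$$

Equation (5) at $t=\lambda_{2j}$ gives $u_j\perp q$. Moreover $(\Sigma_W-\lambda_{2j})u_j=q$, so $\Sigma_{W'}u_j=\lambda_{2j}u_j$. Each $z_{2j}$ also lies in $W'$ and remains an eigenvector with eigenvalue $\lambda_{2j}$.

We have found $s-1+\lfloor r/2\rfloor=r-1$ mutually orthogonal eigenvectors in $Z\ominus\operatorname{span}(q)$. They span that space and have only $\lfloor r/2\rfloor$ distinct eigenvalues. By Lemma 2, $r'\le\lfloor r/2\rfloor$ for every label. The map $r\mapsto\lfloor r/2\rfloor$ reaches zero after exactly $\lceil\log_2(r+1)\rceil$ steps.

**Lower bound.** Let $q\in W$ be any unit vector, and put $\alpha=\Pi_{W'}\Sigma p$ and $\beta=\Pi_{W'}\Sigma q$. By (1), the label $c$ produces a gap satisfying

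$$\Sigma_{W'}\delta'=-(\alpha+c\beta).$$

Let $N$ be the number of eigenspaces of $\Sigma_{W'}$ in which $\alpha$ or $\beta$ has a nonzero component. In each of them, the component of $\alpha+c\beta$ vanishes for at most one $c$. Thus $r'=N$ for all but finitely many labels.

The components of $\alpha$ and $\beta$ span a $\Sigma_{W'}$-invariant space $U$ of dimension at most $2N$. For $u\in U$, the vector $\Sigma_Wu$ differs from $\Sigma_{W'}u$ by a multiple of $q$. Likewise, $\Sigma_Wq$ differs from $\beta$ by a multiple of $q$. Hence $U\oplus\operatorname{span}(q)$ is $\Sigma_W$-invariant. It contains $\Pi_W\Sigma p$, and therefore $\delta$.

It follows that $r\le2N+1$, that is, $N\ge\lfloor r/2\rfloor$. Choosing a nonexceptional label at every step keeps the gap nonzero until $\lceil\log_2(r+1)\rceil$ labels have been requested. Lemma 1 then gives the lower bound.

**Risk comparison.** A safe run ends with $p=g$. Adding constraints can only increase $\|g\|_\Sigma$, so $R(g)=R(0)-\|g\|_\Sigma^2$ can only decrease. ∎

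## B PROOF OF THEOREM 2

### B.1 Upper bounds

**Lemma 3.** *Let $0\prec\tilde\Sigma\preceq\Sigma\preceq\rho\tilde\Sigma$. If $u\perp_{\tilde\Sigma}v$, then $\|u\|_\Sigma^2\le K(\rho)\|u+v\|_\Sigma^2$.*

*Proof.* Under these hypotheses, Wielandt's inequality (Horn & Johnson, 2013, §7.4) states that $|\langle u,v\rangle_\Sigma|\le b\|u\|_\Sigma\|v\|_\Sigma$, where $b=(\rho-1)/(\rho+1)$. Expanding the square and minimizing over $\|v\|_\Sigma$ gives $\|u+v\|_\Sigma^2\ge(1-b^2)\|u\|_\Sigma^2$. Finally, $1-b^2=1/K(\rho)$. ∎

Apply the lemma with $u=\theta^\star-p$ and $v=p$. It shows that a repair with zero gap for $\tilde\Sigma$ has harm at most $K(\rho)$ for $\Sigma$.

We obtain $\tilde\Sigma$ by *rounding to $j$ levels*: round each eigenvalue down to the set $\{\lambda_{\min}\kappa^{i/j}:0\le i<j\}$. The result has at most $j$ distinct eigenvalues and satisfies the lemma with $\rho=\kappa^{1/j}$.

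**Blind rules.** Round $\Sigma$ to $j=1+\lfloor m/k\rfloor$ levels. Split each row of $X_{\rm ext}$ into its components in the eigenspaces of $\tilde\Sigma$, and label all but one component. This uses at most $k(j-1)\le m$ labels. The span of the data is now $\tilde\Sigma$-invariant, so the gap for $\tilde\Sigma$ is zero by (1).

**Batch rules.** If $p=0$, no repair is needed. Otherwise all interpolants lie in $V=W\oplus\operatorname{span}(p)$. Within $V$, the dataset is equivalent to the single input $p$ with label $\|p\|^2$. Round $\Sigma_V$ to $j=m+1$ levels and apply the preceding construction inside $V$, with one row.

**Sequential rules.** Again assume $p\ne0$, and round $\Sigma_V$ to $j=2^m$ levels. The batch construction is safe for $\tilde\Sigma$ with at most $j-1$ labels. By Theorem 1(a), the grade for $\tilde\Sigma$ is at most $2^m-1$. By Theorem 1(b), $m$ sequential labels make its gap zero.

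### B.2 Lower bounds

**Blind rules.** Let $j=1+\lfloor m/k\rfloor$ and $\tau=(\ln\kappa)/j$. Write vectors in $\mathbb R^{k(j+1)}$ as $u=(u_0,\dots,u_j)$ with blocks $u_l\in\mathbb R^k$. Let $\Sigma$ multiply block $l$ by $e^{l\tau}$, and take $X_{\rm ext}=[I_k\ \cdots\ I_k]$.

Since $k+m<k(j+1)$, the nullspace $W$ after repair is nonzero. Choose a unit eigenvector $u$ of $\Sigma_W$, and let $\theta^\star=\Sigma^{-1}u$. Then

$$R(p)=\|\Pi_W\theta^\star\|_\Sigma^2\ge(u^\top\Sigma u)(u^\top\theta^\star)^2,\qquad R(0)=u^\top\Sigma^{-1}u.$$

Let $J,J'$ be independent with $\Pr(J=l)=\Pr(J'=l)=\|u_l\|^2$. For integers $n$, we have $\cosh(n\tau)-1\ge n^2(\cosh\tau-1)$. Therefore

$$\frac{R(p)}{R(0)}\ge(u^\top\Sigma u)(u^\top\Sigma^{-1}u)=\mathbb E\cosh\big((J-J')\tau\big)\ge1+2\operatorname{Var}(J)(\cosh\tau-1). \tag{6}$$

Since $X_{\rm ext}u=0$, we have $\sum_lu_l=0$. Hence the function

$$f(t)=\sum_lu_l\,e^{\mathrm i(l-\mathbb EJ)t}$$

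vanishes at $0$ and $2\pi$. Wirtinger's inequality for such functions gives $\int_0^{2\pi}\|f'\|^2\ge\frac14\int_0^{2\pi}\|f\|^2$. By Parseval's identity, this says that $\operatorname{Var}(J)\ge1/4$. The right side of (6) is thus at least $(1+\cosh\tau)/2=K(\kappa^{1/j})$.

**Batch rules.** Use the same example with $k=1$, so that $j=m+1$. Give its single row $x$ the label $1$, which fixes the batch. For this fixed batch, $R(p)/R(0)$ is continuous on $\theta^\star\ne0$ and invariant under scaling. Its supremum over $x^\top\theta^\star=1$ therefore equals its supremum over all $\theta^\star\ne0$. We have just shown that this is at least $K(\kappa^{1/(m+1)})$. For larger $k$, repeat the row $x$. ∎

## C PROOF OF THEOREM 3

Both examples use one augmented row, which can be repeated to obtain any $k$.

### C.1 Proof of part (a)

For an integer $N$ to be chosen, let $\ell_0=N^{-1/2}(1,\dots,1)\in\mathbb R^N$ and

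$$A=\begin{pmatrix}0&\ell_0^\top\\ \ell_0&\operatorname{diag}(1/N,2/N,\dots,1)\end{pmatrix},\qquad\Sigma=I+\frac{\kappa-1}{3}(A+I).$$

The spectrum of $A$ lies in $[-1,2]$, so that of $\Sigma$ lies in $[1,\kappa]$. Augment with the first coordinate vector and label $1$. At each stage, define

$$\ell=\frac{\Pi_WAp}{\|p\|},\qquad v(t)=(A_W-t-\mathrm i/N)^{-1}\ell,\qquad\Psi=\int_0^1\ln\big(1+\|v(t)\|^2\big)\,dt .$$

Initially, every $t\in[0,1]$ is within $1/N$ of an eigenvalue of $A_W$. Thus $\|v(t)\|^2\ge N/2$ and $\Psi\ge\ln(N/2)$. We claim that every input has a label that lowers $\Psi$ by at most an absolute constant.

Given $q$, put

$$\alpha=\Pi_{W'}\ell,\qquad\beta=\Pi_{W'}Aq,\qquad Q=(A_{W'}-t-\mathrm i/N)^{-1},\qquad\gamma(t)=q^\top v(t).$$

Projecting the equation $(A_W-t-\mathrm i/N)v=\ell$ onto $W'$ gives $v=\gamma q+Q(\alpha-\gamma\beta)$. By Cauchy–Schwarz,

$$1+\|v\|^2\le(1+|\gamma|^2)\big(1+\|Q\alpha\|^2+\|Q\beta\|^2\big). \tag{7}$$

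We use Kolmogorov's weak-type inequality (Garnett, 1981, Ch. III) in the following form. For a finite signed measure $\nu$ on $\mathbb R$ and $y,s>0$, the set of real $t$ with

$$\left|\int\frac{d\nu(\lambda)}{\lambda-t-\mathrm iy}\right|>s$$

has measure at most $C_0\|\nu\|/s$, where $C_0$ is absolute. By the spectral theorem, $\gamma$ is such an integral with $\|\nu\|\le\|\ell\|\le2$. Hence

$$\int_0^1\ln(1+|\gamma|^2)\,dt\le\int_0^\infty\frac{2s}{1+s^2}\cdot\frac{2C_0}{s}\,ds=2\pi C_0. \tag{8}$$

Write the label as $c=\|p\|\tan\phi$ with $|\phi|<\pi/2$. Then $v'=Q(\alpha\cos\phi+\beta\sin\phi)$. So $1+\|v'\|^2$ is a positive real quadratic form in $(\cos\phi,\sin\phi)$, with trace $2+\|Q\alpha\|^2+\|Q\beta\|^2$. For a form with eigenvalues $a,b$, the average of its logarithm over $\phi$ is

$$2\ln\frac{\sqrt a+\sqrt b}{2}\ge\ln\frac{a+b}{4}.$$

Together with (7) and (8), this shows that some label gives $\Psi'\ge\Psi-\ln C_1$, where $C_1=4e^{2\pi C_0}$.

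Choose such a label at every step. Since $\int_{\mathbb R}\|v(t)\|^2dt=\pi N\|\ell\|^2$, Jensen's inequality at the final stage yields

$$1+\pi N\|\ell\|^2\ge e^\Psi\ge C_1^{-m}N/2 .$$

Taking $N\ge4C_1^m$ gives $\|\ell\|^2\ge C_1^{-m}/(4\pi)$. By (1),

$$\|\delta\|_\Sigma^2\ge\frac{(\kappa-1)^2}{9\kappa}\|\ell\|^2\|p\|^2,\qquad\text{while}\qquad\|g\|_\Sigma^2\le\|p\|_\Sigma^2\le\kappa\|p\|^2 .$$

Lemma 1 now gives harm at least $1+(1-1/\kappa)^2C_1^{-m}/(36\pi)$. ∎

### C.2 Proof of part (b)

For $a>0$, let $E(a)$ be the minimum of $\|\theta\|_\Sigma^2+a\|\theta\|^2$ over the current interpolants. Then $E(a)$ is nondecreasing and $E(a)/a$ is nonincreasing. An *$(N,T)$-chain* for a positive function $E$ is a sequence $0<a_1<\dots<a_N$ such that

$$E(a_j)\ge T\,E(a_i)\quad\text{and}\quad\frac{E(a_j)}{a_j}\le\frac{E(a_i)}{T\,a_i}\qquad\text{for all }i<j.$$

**Lemma 4.** *Let $T\ge1$. If $E$ has an $(N^2+1,3T^2)$-chain, then every new input has a label after which there is an $(N+1,T)$-chain.*

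*Proof.* Let $F_c$ be the new minimum after label $c$, and write $E_i=E(a_i)$. Because the objective is a positive definite quadratic,

$$F_c(a_i)=E_i+B_i(c-c_i)^2$$

for some $B_i>0$ and $c_i\in\mathbb R$. Consider the intervals $I_i=\{c:B_i(c-c_i)^2\le2TE_i\}$. Either $N+1$ of them share a point, or $N+1$ are pairwise disjoint. Indeed, if the second alternative fails, greedily choosing leftmost right endpoints gives at most $N$ points that meet all $N^2+1$ intervals.

If $c$ lies in $N+1$ intervals, then $E_i\le F_c(a_i)\le3TE_i$ at those indices. They form the required chain for $F_c$.

Otherwise, take $i<j$ in the disjoint family and put $\Delta=(c_i-c_j)^2>0$. Disjointness gives $B_i\Delta>2TE_i$ and $B_j\Delta>2TE_j$. The two monotonicity properties give

$$B_i\Delta\le F_{c_j}(a_i)\le E_j,\qquad\frac{B_j\Delta}{a_j}\le\frac{F_{c_i}(a_j)}{a_j}\le\frac{E_i}{a_i}.$$

Consequently $B_j>2TB_i$ and $B_j/a_j<B_i/(2Ta_i)$. Since $F_c(a_i)/c^2\to B_i$ as $c\to\infty$, a sufficiently large label gives the required chain. ∎

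Now set $T=h+1$, $N=2^{2^m}$ and $L=(3T)^{2^m}$. Let $\Sigma=\operatorname{diag}(L^{2i})_{i=0}^N$, and augment with $x=(L^{i/2})_{i=0}^N$ and label $1$. The condition number is $L^{2N}\le\kappa$. At $a=L^{2l}$, for $0\le l\le N$,

$$\frac1{E(a)}=x^\top(\Sigma+aI)^{-1}x=L^{-l}\sum_{i=0}^N\frac1{L^{i-l}+L^{l-i}}\in\Big[\tfrac12L^{-l},\tfrac32L^{-l}\Big].$$

These points form an $(N+1,L/3)$-chain. After at most $m$ applications of Lemma 4, a $(3,T)$-chain remains.

At that stage, let $h'=\|p\|_\Sigma^2/\|g\|_\Sigma^2$ and $f(a)=\max\{\|g\|_\Sigma^2,\,a\|p\|^2\}$. The minimizing properties of $g$ and $p$ give $E\ge f$. Evaluating the objective at $p$ gives $E\le(h'+1)f$.

Two of the three chain points lie on the same side of the corner of $f$. At those two points, either $f(a)$ or $f(a)/a$ takes the same value. The chain inequalities then force $T\le h'+1$. Thus $h'\ge h>1$, and Lemma 1 finishes the proof. ∎

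## D PROOF OF THEOREM 4

Let $m=\lceil\log_2\log_2\kappa\rceil$. A *round* applies the sequential rule of Appendix B.1 to all current data, using at most $m$ labels. Its harm is at most $K(2)=9/8$. Between consecutive rounds, request the label of $\Sigma\delta$. Stop after round $J$, where $J$ is drawn independently with $\Pr(J=j)=2^{-j}$ for $j\ge1$. The expected number of labels is at most $m\,\mathbb EJ+\mathbb E(J-1)=2m+1$.

Fix $\theta^\star$ and imagine running all rounds. Let $p_j,g_j,\delta_j$ be the quantities after round $j$, and put $G_j=\|g_j\|_\Sigma^2$ and $e_j=\theta^\star-g_j$. The sequence $G_j$ is nondecreasing and bounded by $R(0)$. Each round's guarantee holds for every parameter that fits its labels, so Lemma 1 gives

$$\|\delta_j\|_\Sigma^2\le G_j/8 .$$

Because $g_{j+1}$ fits the label of $\Sigma\delta_j$, we have $\langle e_j,\delta_j\rangle_\Sigma=\langle g_{j+1}-g_j,\delta_j\rangle_\Sigma$. The difference $g_{j+1}-g_j$ lies in the nullspace after round $j$, so $\|g_{j+1}-g_j\|_\Sigma^2=G_{j+1}-G_j$. Hence

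$$2\langle e_j,\delta_j\rangle_\Sigma\le2\sqrt{G_j(G_{j+1}-G_j)/8}\le\frac{G_j}2+\frac{G_{j+1}-G_j}4 .$$

By (4),

$$R(p_j)-R(0)=\|\delta_j\|_\Sigma^2+2\langle e_j,\delta_j\rangle_\Sigma-G_j\le\frac{G_{j+1}}4-\frac{G_j}2 .$$

Multiply by $2^{-j}$ and sum over $j$. The right side telescopes, giving

$$\mathbb E\,R(\hat\theta_{\rm rep})-R(0)\le-G_1/4 .$$

Finally, $G_1\ge\|\hat\theta_{\text{X-aug}}\|_\Sigma^2=R(0)-R(\hat\theta_{\text{X-aug}})$, which proves the theorem. ∎
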